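# On the Relative Completeness of Probabilistic Hoare Logic over Abstract Data Types: A Dichotomy for Discrete Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cook's theorem makes Hoare logic relatively complete over every expressive data type. We ask whether the same holds for probabilistic Hoare logic (PHL) with while loops. Our data types are first-order structures of finite signature, with equality and constants $0\ne1$. They carry a fair coin and finitely many fixed discrete distributions. Those of finite support have rational weights and values named by terms.

We prove a dichotomy. If every program can visit only boundedly many states, then weakest preterms are finite and PHL is relatively complete. Otherwise some loop has no weakest precondition, and the valid triples are not recursively enumerable. So a data type with a decidable theory has an effective, sound and relatively complete PHL exactly in the first case.

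In particular, Cook's theorem fails once geometric sampling is a primitive. The natural numbers with equality and this primitive are expressive for deterministic assertions, and their loop-free triples are decidable. Yet no effective proof system for them is sound and relatively complete. The main tool is a simulation of counter machines by sampling, copying and equality tests. It works, from suitable initial states, for every discrete distribution of infinite support.

## 1 Introduction

**Hoare Logic.** Cook [8] proved that Hoare's rules derive every valid triple from the true assertions about the data, provided that the data type is *expressive*. The data need not contain arithmetic. Clarke [5] found control structures for which no such theorem is possible, because their halting problem is undecidable already over finite data. Lipton [16] and Clarke, German and Halpern [6] showed that, for a wide class of deterministic languages with recursion, this is the only obstacle to an effective axiomatization.

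**Probabilistic Hoare Logic.** Satisfaction-based PHL, whose assertions are true or false of distributions, goes back to Ramshaw [18]. Den Hartog and de Vink [9] and Chadha et al. [4] obtained completeness results without loops. Barthe et al. [2] treated loops by admitting arbitrary sets of distributions as assertions. Batz et al. [3] gave an expressive language of expectations, and Sun, Kulicki and Jiang [20] gave a complete relational logic. Both rely on coding in arithmetic.

Our starting point is the work of Sun, Su, Bian and Cui [21] over the integers. They first obtain weakest preconditions for deterministic assertions. From these they build *weakest preterms*, which express final probabilities in terms of the initial distribution. Their preterm for a loop is an infinite series, which lies outside their grammar of terms. This raises two questions. Over which data types can preterms be finite? And does the deterministic step guarantee a relatively complete probabilistic logic, as an analogue of Cook's theorem would require?

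**Different Probabilistic Commands.** The random assignment of [21] draws from a finite distribution, while [2] allows general discrete ones. Over the integers, a geometric distribution can be programmed from a coin. Over an abstract type, such as nonces that can only be stored and compared, it has to be a primitive. We cover both kinds of assignment.

**Our Contribution.** The following results concern the data types of Definition 2.1.

1. Sampling, copying and equality tests suffice to simulate a two-counter machine (Theorem 3.6). If the machine does not halt, the program rarely accepts, whatever its initial state. If it halts, the program accepts with probability close to 1 from suitable states. One program works for every discrete distribution of infinite support.
2. Weakest preterms always exist exactly over the *finite-state* data types. Over every other data type, any recursively enumerable set of valid triples fails to bound some tiny probability by any constant below 1 (Theorem 4.1).
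3. With a geometric primitive, Cook's theorem fails, even for almost surely terminating programs with one loop (Theorem 4.2). The argument assumes nothing about the shape of the rules, so it also covers expectation-based rules with the same oracle. Validity for all finite distributions at once is not recursively enumerable either (Corollary 4.3).
4. If the statement "$C$ establishes $\phi$ with probability above $1/2$" is effectively definable, then validity is decidable relative to the assertion theory (Theorem 4.4).

Earlier hardness results for probabilistic while programs, such as [14], count with the arithmetic of the data. Our data need not offer any way to count. With equality alone, nondeterministic reachability is decidable [15]. There are also infinite finitely generated structures on which every deterministic program visits boundedly many states [19].

We borrow competitions between improbable events from Freivalds [12] and Condon and Lipton [7], whose automata are given the computation to be checked. Here the program must build its own counters from a distribution it does not know.

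Section 2 defines the logic and treats finite-state data types. Section 3 contains the simulation. Section 4 derives the results on completeness, and Section 5 concludes.

## 2 Probabilistic Hoare Logic over a Data Type

### 2.1 Commands and Formulas

**Definition 2.1 (Data types).** A *data type* $\mathfrak A$ is a first-order structure of finite signature, with equality and distinct constants $0,1$, together with finitely many discrete probability distributions on its universe $A$. These are called *dice*, and they include the fair coin $\{\frac12:0,\frac12:1\}$. A die of finite support has the form $\{a_1:k_1,\dots,a_n:k_n\}$, with positive rationals $a_i$ and closed terms $k_i$. Dice of infinite support are arbitrary.

We write $\mathrm{Th}(\mathfrak A)$ for the first-order theory. A *deterministic formula* $\phi$ is a first-order formula in program variables and logical variables. A state $S$ maps program variables to $A$.

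**Definition 2.2 (Commands).**
$$C::=\texttt{skip}\mid X\leftarrow E\mid X\xleftarrow{\$}R\mid C;C\mid \texttt{if }B\texttt{ then }C\texttt{ else }C\mid\texttt{while }B\texttt{ do }C.$$
Here $E$ is a term in program variables and $R$ is a die. The guard $B$ is a deterministic formula without free logical variables.

As usual, $[\![C]\!]$ is a linear map on discrete subdistributions $\mu$ of states, and divergence loses mass.

**Definition 2.3 (Probabilistic formulas).** With $a$ rational and $\mathfrak x$ a real variable,
$$r::=a\mid\mathfrak x\mid\mathbb P(\phi)\mid r+r\mid r-r\mid r\times r,\qquad \Phi::=r\le r\mid\neg\Phi\mid\Phi\wedge\Phi .$$

A valuation $I$ interprets the logical and real variables. The term $\mathbb P(\phi)$ denotes the mass of the states satisfying the *event* $\phi$. A triple $\{\Phi\}C\{\Psi\}$ is *valid* if $\mu\models^I\Phi$ always implies $[\![C]\!]\mu\models^I\Psi$.

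Let $p_{C,\phi}(S,I)$ be the probability that $C$, started in $S$, terminates in a state satisfying $\phi$. For example, $\{\top\}C\{\mathbb P(\phi)\le\frac12\}$ is valid exactly when $p_{C,\phi}\le\frac12$ everywhere.

### 2.2 Proof Systems and Weakest Preterms

We call $\mathfrak A$ *expressive* if, for all $C$ and $\phi$, some deterministic formula $wp(C,\phi)$ holds exactly where every possible final state satisfies $\phi$. This is Cook's condition in its precondition form, and it is the deterministic step of [21].

A *weakest preterm* $pt(C,r)$ is a term whose value in $\mu$ always equals the value of $r$ in $[\![C]\!]\mu$. A *weakest precondition* $WP(C,\Psi)$ is a probabilistic formula that holds in $\mu$ exactly when $\Psi$ holds in $[\![C]\!]\mu$.

A proof system is *effective* if its derivable triples are recursively enumerable (r.e.) relative to the valid deterministic and probabilistic formulas. Its proofs may use any auxiliary judgments. It is *sound and relatively complete* if it derives exactly the valid triples.

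We first record a small-model property in the style of [11]. Suppose that $\Phi$ and $\Psi$ together contain $d$ occurrences of $\mathbb P$. Let $v(S,I)\in[0,1]^d$ list the truth values of the events of $\Phi$, followed by the numbers $p_{C,\psi}(S,I)$ for the events $\psi$ of $\Psi$.

**Lemma 2.4.** *One can compute a quantifier-free formula $\chi$ of the ordered field of reals such that $\{\Phi\}C\{\Psi\}$ is valid if and only if $\chi(v(S_0,I),\dots,v(S_d,I))$ holds for all $I,S_0,\dots,S_d$.*

*Proof.* Whether $(\mu,I)$ refutes the triple depends only on the real variables and on $z=\sum_S\mu(S)v(S,I)$. This vector is a countable convex combination of $0$ and the $v(S,I)$. Let $V$ be the set of vectors that have positive weight in it.

We claim that $z$ lies in the convex hull of $V$. Otherwise some nonconstant affine function on the affine hull of $V$ is nonnegative on $V$ and zero at $z$. Having mean zero, it vanishes on $V$, a contradiction.

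By Carathéodory's theorem, it therefore suffices to consider $\mu$ supported on $d+1$ states. Quantify universally over their weights and the real variables, and apply Tarski's effective quantifier elimination [22]. ∎

For $C=\texttt{skip}$, the vector $v$ consists of truth values of deterministic formulas. So validity of probabilistic formulas is decidable from $\mathrm{Th}(\mathfrak A)$, and the oracle of an effective system amounts to $\mathrm{Th}(\mathfrak A)$.

**Definition 2.5 (Finite-state data types).** $\mathfrak A$ is *finite-state* if every finite set $\Gamma$ of deterministic or random assignments has a bound $N$ such that, from any state, executing members of $\Gamma$ in any order reaches at most $N$ states.

Finite structures are examples, as are relational structures with finite dice. The integers are not finite-state, and neither is any data type with an infinite die.

**Proposition 2.6.** *If $\mathfrak A$ is finite-state, then all weakest preterms and preconditions exist and are computable from $\mathrm{Th}(\mathfrak A)$. The axiom $\{WP(C,\Psi)\}C\{\Psi\}$ and the consequence rule form an effective, sound and relatively complete system. Validity of triples is decidable from $\mathrm{Th}(\mathfrak A)$.*

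*Proof.* All dice are finite. Let $\Gamma$ contain the deterministic assignments of $C$, and $X\leftarrow k_i$ for each outcome of each random assignment of $C$. For a word $\sigma$ over $\Gamma$, the resulting state $\sigma(S)$ is given by terms in $S$.

Using the oracle, find $N$ such that, at every $S$, each word of length $N$ yields the same state as some shorter word. Such an $N$ exists by Definition 2.5. Every reachable state is then $\sigma(S)$ for some $|\sigma|<N$.

The *type* of $(S,I)$ records, for all $|\sigma|,|\sigma'|\le N$, whether $\sigma(S)=\sigma'(S)$, which guards of $C$ hold at $\sigma(S)$, and whether $\phi$ holds there. There are finitely many types, each defined by a deterministic formula $\theta$.

A satisfiable type determines the finite Markov chain of control points and reachable states, including its successful terminal nodes. Hence $p_{C,\phi}$ has a constant, computable rational value $c_\theta$ on $\theta$, and
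$$pt(C,\mathbb P(\phi))=\sum_\theta c_\theta\,\mathbb P(\theta).$$
Substituting these terms gives $pt(C,r)$ and $WP(C,\Psi)$. A triple is valid exactly when $\Phi\to WP(C,\Psi)$ is valid, which proves the remaining claims. ∎

## 3 Probabilistic Programs with Equality Tests

We now show that every other data type can count. The argument has four steps.

- Step 1: Obtain distributions whose probabilities lie at many different scales.
- Step 2: Define a random descent from rare values to common ones, and show that its duration is concentrated.
- Step 3: Use one such duration as the unit of a counter.
- Step 4: Add checks so that unsuitable initial values rarely cause acceptance.

### 3.1 Samplers

**Definition 3.1 (Samplers and ladders).** A *sampler* is an almost surely terminating command that reads a *base* $o\in A^k$ without changing it, and outputs a tuple in $A^k$. The output distribution $\nu_o$ must depend only on $o$ and satisfy $\nu_o(o)\ge\frac12$.

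A *name* is a tuple $x$ with $\nu_o(x)>0$, and its *level* is $\ell(x)=-\log_2\nu_o(x)$. A *scale* is a sequence $b$ of reals with $b_1\ge16$ and $b_{j+1}\ge16b_j$. A *$b$-ladder of length $m$* consists of names $x_1,\dots,x_m$ at one base with
$$b_j\le\ell(x_j)\le b_{j+1}/16 .$$

**Lemma 3.2.** *If $\mathfrak A$ is not finite-state, then some sampler has $b$-ladders of every length, for a single scale $b$.*

*Proof.* Take $\Gamma$ violating Definition 2.5, with variables $X_1,\dots,X_k$. Pad it with copies of $\texttt{skip}$ to $2^s$ members. The sampler loads $o$ into these variables. Then, as long as a fresh coin shows 1, it executes a uniformly chosen member of $\Gamma$. Its names are exactly the tuples reachable from $o$.

If some $\nu_o$ has infinite support, its levels are unbounded. Put $b_1=16$, choose $x_j$ with $\ell(x_j)\ge b_j$, and put $b_{j+1}=16\ell(x_j)$.

Otherwise all dice in $\Gamma$ are finite, and the supports have unbounded finite size. Let $a\le1$ be a positive lower bound on the weights of these dice. If $y'$ is reachable from $y$ in one step, then $\nu_o(y')\ge 2^{-s-1}a\,\nu_o(y)$. So one step raises the level by at most $\gamma=s+1-\log_2a$.

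Put $b_1=16$ and $b_{j+1}=16(b_j+\gamma)$. A base with more than $2^{b_m}$ names has a name of level above $b_m$. On a path from $o$ to that name, let $x_j$ be the first name of level at least $b_j$. Since $\ell(o)\le1$, we have $\ell(x_j)\le b_j+\gamma$. ∎

### 3.2 Descent and Lifetimes

Fix a sampler and a base, and write $\nu=\nu_o$. The levels may have enormous gaps, and very many names may share a level. All constants below are absolute, so they do not depend on $\nu$.

A *register* consists of $k$ variables holding a name and a flag saying whether it is *alive* or *dead*. We use three commands, each with fresh randomness.

- **HIT$(x)$** calls the sampler and succeeds if the output equals $x$. The test HIT$(x)^j$ demands $j$ successes in $j$ trials, and so has probability $\nu(x)^j$.
- **RACE** takes two tests, with success probabilities $\alpha,\beta>0$. It repeatedly selects one by a coin and runs it, until the selected test succeeds. The first test wins with probability $\alpha/(\alpha+\beta)$.
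- **DOWN** acts on a live register holding $x$. It samples $y$ and runs RACE(HIT$(y)^8$, HIT$(x)$) twice. It repeats this, with a new $y$ each time, until $y$ wins the first race and loses the second. Then it stores $y$, and kills the register if HIT$(y)$ succeeds. On a dead register it does nothing.

At level $t=\ell(x)$, DOWN selects $y$ with probability
$$\pi_t(y)=\frac{\nu(y)\,g(8\ell(y)-t)}{N_t},\qquad g(z)=\frac{2^z}{(1+2^z)^2},$$
where $N_t\le1$ is the normalizing constant. This formula defines a step from every real $t\ge0$. The function $g$ is log-concave and satisfies $\frac14 2^{-|z|}\le g(z)\le2^{-|z|}$.

**Lemma 3.3.** *Let $t\ge0$.*

1. *We have $\pi_t(o)\ge2^{-t-11}$. If $\ell(y)>t/2$, then $\pi_t(y)\le2^{11}\nu(y)2^{-4\ell(y)}$.*
2. *If some name has level $\lambda\le t/8$, the step ends alive at a level at least $\lambda/2$ with probability at least $1-5\cdot2^{-\lambda/2}$.*
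3. *The level selected by $\pi_t$ is stochastically nondecreasing in $t$.*

*Proof.* (1) Since $\ell(o)\le1$, the base contributes at least $\frac12\cdot\frac14\cdot2^{-t-8}=2^{-t-11}$ to $N_t$. This gives the first bound. It also gives $\pi_t(y)\le\nu(y)2^{11+2t-8\ell(y)}$, and the second bound follows from $2t<4\ell(y)$.

(2) The names of level below $\lambda/2$ contribute at most $2^{4\lambda-t}$ to $N_t$ in total. The name of level $\lambda$ contributes at least $\frac14 2^{7\lambda-t}$. So the former are selected with probability at most $4\cdot2^{-3\lambda}$. Any other selected name kills the register with probability at most $2^{-\lambda/2}$.

(3) For $t<t'$, concavity of $\log g$ makes $\pi_{t'}(y)/\pi_t(y)$ a nondecreasing function of $\ell(y)$. A monotone likelihood ratio implies stochastic domination. ∎

The *lifetime* $n_t$ is the number of steps from level $t$ up to and including death. Put $h(t)=\mathbb E\,n_t$. The *potential* of a live register at level $t$ is $h(t)$, and that of a dead register is $0$. Measuring progress by the potential is what removes the irregularities of $\nu$.

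**Lemma 3.4.** *There is an absolute constant $c$ with the following properties.*

1. *The function $h$ is nondecreasing and $1\le h(t)\le t+c$. For $s\le t$, we have $h(t)-h(s)\le c(t-s+1)$.*
2. *The change $\Delta$ of potential in one step from any level satisfies $\mathbb E\Delta=-1$ and $\mathbb E\Delta^2\le c$.*
3. *$\operatorname{Var}n_t\le c\,h(t)$.*
4. *On a ladder, $h(\ell(x_j))\ge j/2$.*

*Proof.* (1) By Lemma 3.3(1), the selected level has mean at most $t/2+2^{11}$, and death has probability at least $2^{-t-12}$. Give weight $t+K$ to level $t$ and weight $0$ to death. One step lowers the expected weight by at least
$$t/2+K2^{-t-12}-2^{11}.$$
For a large absolute $K$, this is at least 1 for all $t\ge0$. Summing over steps gives $h(t)\le t+K$.

The function $h$ is the increasing limit of $h_0=0$ and
$$h_{i+1}(t)=1+\sum_y\pi_t(y)\,(1-2^{-\ell(y)})\,h_i(\ell(y)).$$
By Lemma 3.3(3) and induction, every $h_i$ is nondecreasing. Hence so is $h$, and $h$ is a fixed point of this recursion.

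Only finitely many names have level at most $t$. Let $H(t)\le h(t)$ be their largest potential, or $0$ if there are none. Split the sum at $\ell(y)=t/2$, and bound its upper part by Lemma 3.3(1). This gives
$$h(t)\le H(t/2)+c_1\le h(t/2)+c_1,\qquad c_1=1+2^{11}(K+1).\tag{$*$}$$
So $h(t+1)\le h(t)+c_1$ for $t\ge1$. The same holds for $t<1$, because then $h(t+1)\le K+2$. The last claim of (1) follows.

(2) The recursion gives $\mathbb E\Delta=-1$. A positive change requires $\ell(y)>t$ and is at most $\ell(y)+K$. Positive changes therefore contribute at most
$$2^{11}\sup_{z\ge0}\,2^{-4z}(z+K)^2$$
to $\mathbb E\Delta^2$.

Now consider negative changes. If $t<8$, then $-\Delta\le K+8$. If $t\ge8$, let $\lambda$ be the largest level of a name not exceeding $t/8$. It exists because $\ell(o)\le1$. Repeated use of $(*)$ gives
$$h(t)\le H(t/8)+3c_1=h(\lambda)+3c_1\le h(\lambda/2)+4c_1 .$$
By Lemma 3.3(2), $-\Delta\le4c_1$ except with probability at most $5\cdot2^{-\lambda/2}$. In every case $-\Delta\le h(t)\le\lambda+K+3c_1$. So negative changes contribute at most
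$$16c_1^2+5\cdot2^{-\lambda/2}(\lambda+K+3c_1)^2,$$
which is bounded independently of $\lambda$.

(3) We use the usual martingale bound for hitting times (compare [1]). Let $P_i$ be the potential after $i$ calls of DOWN. By (2),
$$M_i=P_i-h(t)+\min(i,n_t)$$
is a martingale with $M_0=0$, and
$$\mathbb E M_i^2\le c\,\mathbb E\min(i,n_t)\le c\min(i,h(t)).\tag{$**$}$$
Since $M_i\to n_t-h(t)$ almost surely, Fatou's lemma proves the claim.

(4) Write $\ell_i=\ell(x_i)$, so that $\ell_i\ge16^i$ and $\ell_{i+1}/2\ge8\ell_i$. By Lemma 3.3(2), a step from any level at least $\ell_{i+1}/2$ ends alive at a level at least $\ell_i/2$, except with probability $5\cdot2^{-16^i/2}$. These probabilities sum to less than $\frac12$. So a register starting at $x_j$ survives $j-1$ steps with probability at least $\frac12$. ∎

### 3.3 Counters

Fix names $U$ and $W$, with potentials $u$ and $w$. For a register $A$, the command **TICK$(A)$** loads $U$ into a live auxiliary register $V$. It then repeats DOWN$(A)$; DOWN$(V)$ until $V$ is dead. A tick lowers the potential of $A$ by about $u$, with an error of order $\sqrt u$.

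**Lemma 3.5.** *Let $A$ and $B$ start alive at $W$ and receive $i$ and $j$ ticks, where $i\ne j$ are fixed.*

1. *$A$ is dead with probability at most $(4c+2iu)/w$.*
2. *The probability that both are alive and the one with fewer ticks wins* RACE(HIT$(A)$, HIT$(B)$) *is at most $68c(i+j)/u$.*

*Proof.* The number $N$ of calls of DOWN$(A)$ is a sum of $i$ independent lifetimes of $U$. It has mean $iu$ and variance at most $ciu$. It is independent of the randomness used in those calls.

(1) If $A$ is dead, then its lifetime is below $w/2$ or $N\ge w/2$. Apply Chebyshev's inequality to the first event and Markov's inequality to the second.

(2) Let $M$ be the martingale of $A$. By $(**)$ and independence, $\mathbb EM_N^2\le ciu$. If $A$ is alive, its potential is $w-iu+D_A$, where
$$D_A=M_N-(N-iu),\qquad\mathbb ED_A^2\le4ciu .$$
The same holds for $B$. Thus $|D_A|,|D_B|<u/4$, except with probability $64c(i+j)/u$.

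Suppose that these inequalities hold, both registers are alive, and $i>j$. Then the potential of $B$ exceeds that of $A$ by more than $u/2$. By Lemma 3.4(1), $\ell(B)-\ell(A)\ge u/(2c)-1$. So $B$ wins with probability at most $2^{1-u/(2c)}\le4c/u$. The case $i<j$ is symmetric. ∎

A *two-counter machine* starts with both counters at zero. An instruction increments a counter, or tests a counter and decrements it if nonzero, or halts. The set of nonhalting machines is not r.e. [17].

**Theorem 3.6 (Simulation).** *From the text of a sampler, a two-counter machine $\mathcal M$ and a rational $\varepsilon>0$, one can compute a command $C_{\mathcal M}$ with three input registers and an output variable $F$. Say that it accepts if it terminates with $F=1$.*

1. *Outside the sampler, $C_{\mathcal M}$ uses only copying, the constants $0,1$, the coin and equality tests. It terminates almost surely if its inputs are names.*
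2. *If $\mathcal M$ does not halt, then $C_{\mathcal M}$ accepts with probability at most $\varepsilon$ from every state.*
3. *Suppose that $\mathcal M$ halts. For every scale $b$ and $\eta>0$ there is an $m$, depending only on $\mathcal M,\varepsilon,b,\eta$, with this property: if the sampler has a $b$-ladder of length $m$, then $C_{\mathcal M}$ accepts with probability at least $1-\eta$ from some state.*

*Proof.* Call the inputs $Z,U,W$, and put $q=\nu(Z)$. Choose a power $\delta$ of $\frac12$ with $136c\delta\le\varepsilon$. To *reject* is to stop with $F=0$. The command has four phases.

**Phase 1.** For each input, repeat HIT until it succeeds. This diverges unless all three inputs are names, so from now on we assume that they are.

**Phase 2.** Run a copy of $U$ down until it dies. Before each step, perform a test with success probability $\delta q^2$, made of coin tosses and HIT$(Z)^2$. Reject if none of these tests succeeded.

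**Phase 3.** Load $W$ into live registers $A_1,B_1,A_2,B_2$. Tick $B_1$ and $B_2$ once each.

**Phase 4.** Follow the instructions of $\mathcal M$. Before each instruction, reject if HIT$(Z)$ succeeds.

- To increment counter $e$, tick $A_e$ twice.
- To test counter $e$, first reject if $A_e$ or $B_e$ is dead. Then run RACE(HIT$(A_e)$, HIT$(B_e)$). If $B_e$ wins, take the zero branch. Otherwise tick $B_e$ twice and take the nonzero branch.
- On a halt instruction, accept.

The finite control is stored in variables with values $0$ and $1$. Every phase terminates almost surely, the last because $q>0$. This proves (1).

For the analysis, consider the *ideal run* of Phases 3 and 4. It ignores rejections, omits races involving a dead register, and always takes the branch that $\mathcal M$ takes. Using the same randomness, the real and ideal runs agree until the first rejection or wrong race.

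In the ideal run the numbers of ticks are deterministic. When counter $e$ has value $n$, the ticks of $A_e$ minus the ticks of $B_e$ number $2n-1$. So a race is right exactly when the register with more ticks wins. Before instruction $s$, the two registers have at most $2s$ ticks in total. By Lemma 3.5, that instruction has a wrong race with probability at most $136cs/u$.

(2) Phase 2 performs $u$ tests on average, so it is passed with probability at most $\delta q^2u$. If $\mathcal M$ does not halt, acceptance also requires a wrong race at some instruction $s$ of the ideal run, after $s$ failures of HIT$(Z)$ in Phase 4. These three events use separate randomness. The acceptance probability is therefore at most
$$\delta q^2u\sum_{s\ge1}(1-q)^s\,\frac{136cs}{u}\le136c\delta\le\varepsilon .$$

(3) Let $\mathcal M$ execute $T$ instructions, including the halt. The probability of not accepting is at most
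$$Tq+\Big(\frac{4c}{u}+(1-\delta q^2)^{u/2}\Big)+\frac{136cT^2}{u}+\frac{4(4c+4Tu)}{w}.$$
The first term covers a success of HIT$(Z)$ in Phase 4. The second covers rejection in Phase 2, since the lifetime of $U$ is below $u/2$ with probability at most $4c/u$. The third covers a wrong race. The fourth covers the death of one of the four registers, each of which receives at most $2T$ ticks.

Take $Z=x_i$, $U=x_j$ and $W=x_m$ on a $b$-ladder. By Lemma 3.4,
$$2^{-b_{i+1}}\le q\le2^{-b_i},\qquad j/2\le u\le b_{j+1}+c,\qquad w\ge m/2 .$$
Choose $i$ to make the first term small, then $j$ to make the next two small, and then $m\ge i,j$ to make the last small. These choices do not depend on the ladder. ∎

## 4 Relative Completeness and Its Failure

### 4.1 The Dichotomy

**Theorem 4.1 (Dichotomy).** *Let $\mathfrak A$ be a data type. If it is finite-state, the conclusions of Proposition 2.6 hold. Otherwise:*

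1. *Some weakest precondition, and hence some weakest preterm, does not exist.*
2. *For every rational $\varepsilon\in(0,1)$ and every r.e. set $\mathcal T$ of valid triples, there is a command $C$ such that $\{\top\}C\{\mathbb P(F=1)\le\varepsilon\}$ is valid, but $\mathcal T$ contains no triple $\{\top\}C\{\mathbb P(F=1)\le a\}$ with $a<1$.*

*Consequently, if $\mathrm{Th}(\mathfrak A)$ is decidable, then $\mathfrak A$ has an effective, sound and relatively complete proof system if and only if it is finite-state.*

*Proof.* Suppose that $\mathfrak A$ is not finite-state, and take the sampler $C$ of Lemma 3.2.

(1) Let $\phi$ say that the output equals a tuple $\bar Y$ of fresh program variables. Then $p_{C,\phi}(S,I)=\nu_o(S(\bar Y))$, where $o$ is the base in $S$. Because of the ladders, this takes infinitely many values.

Suppose that $\Phi$ is a weakest precondition of $\mathbb P(\phi)=\mathfrak x$, and fix its logical variables. Since $\Phi$ has finitely many events, there are states $S,S'$ that satisfy the same events but have different values of $p_{C,\phi}$. Give $\mathfrak x$ the value at $S$. Then $\Phi$ must hold in the point distribution at $S$ and fail in the one at $S'$. But its terms have the same values in both, a contradiction.

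(2) If $\mathcal M$ halts, Theorem 3.6(3) shows that no bound $a<1$ is valid for $C_{\mathcal M}$. If it does not halt, the bound $\varepsilon$ is valid. Were the claim false, we could enumerate the nonhalting machines by searching $\mathcal T$ for bounds below 1.

Finally, over a decidable theory, the derivable triples of an effective system form an r.e. set. ∎

Over the integers, part (1) shows that the infinite series of [21] cannot in general be replaced by a finite term.

### 4.2 An Expressive Data Type Without a Complete Logic

Let $\mathfrak N$ be $(\mathbb N;0,1,=)$, with the fair coin and the geometric die $R(n)=2^{-n-1}$. It has no order and no arithmetic.

**Theorem 4.2 (Failure of Cook's theorem).**

1. *$\mathfrak N$ is expressive, with computable $wp$, and its theory is decidable.*
2. *Validity of loop-free triples over $\mathfrak N$ is decidable.*
3. *No r.e. set of valid triples contains all valid triples $\{\top\}C\{\mathbb P(F=1)\le\frac12\}$ in which $C$ has one loop and terminates almost surely from every state.*

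*Hence no effective proof system is sound and relatively complete for $\mathfrak N$, even if all valid loop-free triples and all valid triples with deterministic assertions are supplied as axioms.*

*Proof.* (1) A *pattern* specifies all equalities among finitely many variables and the constants $0,1$. By quantifier elimination for an infinite set, every formula is effectively equivalent to a union of patterns. So the theory is decidable.

Consider the relation between the initial and the possible final values of the variables of $C$. It is definable for each assignment, since $R$ has full support. Definable relations are closed under composition, union and restriction to guards. They are also closed under reflexive transitive closure, because an increasing chain of unions of patterns stabilizes. So this relation has a computable definition $\rho_C$, and
$$wp(C,\phi)=\forall\bar y\,\big(\rho_C(\bar X,\bar y)\to\phi[\bar X/\bar y]\big).$$

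(2) Let $\bar z$ list the values of the relevant program and logical variables. Call $f(\bar z)$ *piecewise polynomial* if, on each pattern, it is a polynomial with rational coefficients in the numbers $R(z_i)$. Indicators of formulas belong to this class. The class is effectively closed under deterministic assignment, branching and averaging over the coin.

For the die, consider $\sum_nR(n)f(\bar z[X\mapsto n])$ on a fixed pattern. The terms in which $n$ equals $0$, $1$ or some $z_i$ are polynomial. All other terms are given by one polynomial in $R(n)$ and the $R(z_i)$, which is divisible by $R(n)$. Sum it over all $n$, using
$$\sum_nR(n)^j=\frac1{2^j-1}\qquad(j\ge1),$$
and subtract its values at the finitely many excluded $n$. The result is polynomial. By induction, $p_{C,\phi}$ is effectively piecewise polynomial for loop-free $C$.

The map $n\mapsto R(n)$ is a bijection onto the powers of two below 1. So Lemma 2.4 turns validity into a sentence about the ordered field of reals with a predicate for $2^{\mathbb Z}$. Van den Dries [10] proved that the theory of this structure is decidable.

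(3) Use the sampler for $\Gamma=\{X\xleftarrow{\$}R\}$. It returns the base with probability $\frac12$ and otherwise draws from $R$. Every number is a name, so $C_{\mathcal M}$ always terminates almost surely. Storing its control point in variables with values $0$ and $1$ turns it into a command with one loop [13]. Now argue as in Theorem 4.1(2).

The additional axioms form a decidable set by (1) and (2), so the derivable triples remain r.e. ∎

The same obstacle arises for the finite random assignments of [21] when the distribution is left unspecified.

**Corollary 4.3.** *Consider commands over $(\mathbb N;0,1,=)$ that use the coin and one die symbol $R$. The set of commands $C$ for which $\{\top\}C\{\mathbb P(F=1)\le\frac12\}$ is valid for every finitely supported rational distribution $R$ is not r.e.*

*Proof.* Use the same sampler text, with $\varepsilon=\frac12$. If $\mathcal M$ does not halt, Theorem 3.6(2) applies to every $R$.

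If $\mathcal M$ halts, let $R(j)=2\cdot2^{-16^j}$ for $1\le j\le m$, with the remaining mass at $0$. At base $0$, the names $1,\dots,m$ form a ladder for $b_j=16^j$. For large $m$, Theorem 3.6(3) refutes the triple. ∎

### 4.3 A Sufficient Form of Expressiveness

Call $\mathfrak A$ *effectively majority-expressive* if an algorithm maps $C$ and $\phi$ to a deterministic formula that holds exactly where $p_{C,\phi}>\frac12$. The next theorem follows the plan of Lipton's argument [16, 6], with sampling in place of recursion. It uses first-order guards, which the negative results did not need.

**Theorem 4.4.** *If $\mathfrak A$ is effectively majority-expressive, then it is finite-state or interprets $(\mathbb N,+,\times)$. In both cases, validity of triples is decidable from $\mathrm{Th}(\mathfrak A)$.*

*Proof.* By Proposition 2.6, we may assume that $\mathfrak A$ is not finite-state. Take the sampler of Lemma 3.2.

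A *numeral* is a pair $(o,x)$ in which $x$ is a name at base $o$. Its *value* is the number of distinct probabilities $\nu_o(y)$ that exceed $\nu_o(x)$. The values at one base form an initial segment of $\mathbb N$, and the ladders show that values are unbounded.

Being a numeral is definable, because repeating HIT$(x)$ until success terminates with probability 1 for names and 0 otherwise. For names, the relation $\nu_o(x)>\nu_o(y)$ is definable through RACE. Hence zero and successor at a common base are definable, and may be used as guards.

A program can now increment or decrement a numeral by sampling until the appropriate guard holds. This never gives a wrong answer, although an increment diverges if there is no successor.

Given a *working base* as an extra input, a program can thus read numerals by counting them down, and run a counter machine on their values. A halting computation is completed almost surely if the working base has enough values. Quantifying existentially over the working base defines equality, addition and multiplication of values. This interprets arithmetic.

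Next, fix $C$ and $\phi$, and take numerals with values $m,n$ such that $m\le2^n$. Consider a program that tosses a coin.

- On 1, it runs $C$ and succeeds if $\phi$ holds.
- On 0, it uses $n$ tosses and counters at the working base to succeed with probability $1-m/2^n$, unless a counter diverges.

Its success probability is at most $\frac12(p_{C,\phi}+1-m/2^n)$, with equality for a suitable working base. So the relation $p_{C,\phi}(S,I)>m/2^n$ is effectively definable.

A strict polynomial inequality holds at a tuple of such probabilities exactly when it holds throughout some half-open dyadic box containing the tuple. Membership in the box is definable by the previous paragraph. The condition on the box is decidable [22], and hence definable in the interpreted arithmetic. Lemma 2.4 therefore turns validity of a triple, effectively, into a sentence about $\mathfrak A$. ∎

## 5 Conclusions and Future Work

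For the data types considered here, finite weakest preterms exist exactly when programs are Markov chains of bounded size. Over every other data type, even approximate upper bounds on probabilities encode nonhalting. With geometric sampling, this happens while deterministic assertions and loop-free triples remain decidable, so Cook's expressiveness condition does not yield a complete PHL. These results are consistent with completeness relative to arithmetic [3, 20]. They show that an undecidable oracle is needed even for programs that perform no arithmetic.

Two limits remain. The dichotomy covers finite dice, but the expressive counterexample of Theorem 4.2 uses an infinite die, and we have not given one with finite dice only. Theorem 4.4 gives a relative decision procedure, not syntax-directed rules. It would also be useful to classify data types whose dice depend on the program state.

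## References

[1] D. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. *ALEA* 13, 2016.

[2] G. Barthe, T. Espitau, M. Gaboardi, B. Grégoire, J. Hsu, and P.-Y. Strub. An assertion-based program logic for probabilistic programs. *ESOP*, 2018.

[3] K. Batz, B. L. Kaminski, J.-P. Katoen, and C. Matheja. Relatively complete verification of probabilistic programs. *Proc. ACM Program. Lang.* 5 (POPL), 2021.

[4] R. Chadha, L. Cruz-Filipe, P. Mateus, and A. Sernadas. Reasoning about probabilistic sequential programs. *Theor. Comput. Sci.* 379, 2007.

[5] E. M. Clarke. Programming language constructs for which it is impossible to obtain good Hoare axiom systems. *J. ACM* 26, 1979.

[6] E. M. Clarke, S. M. German, and J. Y. Halpern. Effective axiomatizations of Hoare logics. *J. ACM* 30, 1983.

[7] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

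[8] S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM J. Comput.* 7, 1978.

[9] J. den Hartog and E. P. de Vink. Verifying probabilistic programs using a Hoare like logic. *Int. J. Found. Comput. Sci.* 13, 2002.

[10] L. van den Dries. The field of reals with a predicate for the powers of two. *Manuscripta Math.* 54, 1985.

[11] R. Fagin, J. Y. Halpern, and N. Megiddo. A logic for reasoning about probabilities. *Inf. Comput.* 87, 1990.

[12] R. Freivalds. Probabilistic two-way machines. *MFCS*, 1981.

[13] D. Harel. On folk theorems. *Commun. ACM* 23, 1980.

[14] B. L. Kaminski and J.-P. Katoen. On the hardness of almost-sure termination. *MFCS*, 2015.

[15] M. Kaminski and N. Francez. Finite-memory automata. *Theor. Comput. Sci.* 134, 1994.

[16] R. J. Lipton. A necessary and sufficient condition for the existence of Hoare logics. *FOCS*, 1977.

[17] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

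[18] L. H. Ramshaw. *Formalizing the Analysis of Algorithms*. PhD thesis, Stanford University, 1979.

[19] A. P. Stolboushkin and M. A. Taitslin. Deterministic dynamic logic is strictly weaker than dynamic logic. *Inf. Control* 57, 1983.

[20] X. Sun, P. Kulicki, and S. Jiang. Relative completeness of probabilistic relational Hoare logic. arXiv:2612.42863.

[21] X. Sun, X. Su, X. Bian, and A. Cui. On the relative completeness of satisfaction-based probabilistic Hoare logic with while loop. arXiv:2406.16054, 2024.

[22] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
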